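# The Price of Replacing MaxPool by ReLUs in Robustness Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier can bound a MaxPool neuron directly, or it can first rewrite the neuron as a ReLU network. Xiao et al. gave the neuron-wise tightest direct bounds, Ti-Lin, and found the usual rewriting much less precise. We ask how much of this loss remains when *any* exact ReLU implementation is allowed.

We measure the over-approximation zone under the triangle relaxation, in units where Ti-Lin has price 1. For a pool of $n$ inputs, the balanced tree of pairwise maxima has price $\Theta(n^{\log_2(3/2)})$, and the best tree has price $\sqrt{8n}+O(1)$. Our main result is that this polynomial loss is avoidable. We present **Anchor-Max**, a polynomial-size ReLU network that computes the maximum exactly and has price $O(\log n)$ over all input boxes. We also prove that every ReLU implementation, of any depth and size, has price at least $2-2/n$. When the pooled inputs share one interval, Anchor-Max comes arbitrarily close to this constant.

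## 1. Introduction

Scalable robustness verifiers enclose each non-linear neuron between linear constraints. The region between the constraints is the over-approximation zone, and a large zone can prevent a robust network from being certified.

MaxPool is handled in two ways. The first treats it as one multivariate neuron, for which Ti-Lin [1] gives the planes enclosing the least volume. The second, called MaxPool2ReLU in [1], applies $\max(a,b)=a+\mathrm{ReLU}(b-a)$ along a binary tree [2, 3]. It lets any ReLU verifier handle pooling, but the experiments in [1] show a large loss of precision, which is attributed there to the added depth.

A tree is only one of many ReLU networks that compute the maximum, and equivalent networks can have very different relaxations. **How close to Ti-Lin can the best MaxPool2ReLU transformation come?** We prove three results.

- Every tree loses a factor $\Omega(\sqrt n)$. The deepest tree is asymptotically the best one (Theorem 1).
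- No ReLU network matches Ti-Lin when $n\ge3$. For $2\times2$ pooling, the zone is at least 50% larger on some box (Theorem 2).
- One polynomial-size network loses only $O(\log n)$, at every location and every scale. On inputs with a common interval its loss can be made smaller than 2, and arbitrarily close to optimal (Theorem 3).

The last bound is exponentially smaller than that of any tree. We do not determine whether its logarithm is necessary.

## 2. Related work

**Robustness verification for MaxPool-based networks.** Direct linear bounds include those of DeepPoly [4], MaxLin [5] and Ti-Lin [1]. Bunel et al. [2] and OSIP [3] use decompositions into ReLUs. These works fix the implementation of the pool, whereas we optimize over all implementations.

**Expressivity under convex relaxations.** The closest result is due to Baader et al. [6]: no ReLU network for $\max(x_1,x_2)$ has exact triangle output bounds on every box. Theorem 2 is a quantitative, $n$-input form of their obstruction. Their theorem leaves open how the loss grows with $n$. Mao et al. [7] obtain exact bounds for the maximum by using a stronger, multi-neuron verifier. Certified universal approximation [8] changes the function slightly and allows a fixed additive error on a compact domain. We keep both the function and the verifier, and our error is proportional to the radius, however small. Work on shallow implementations of the maximum, such as [9], studies depth rather than relaxation error.

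**Techniques.** Averaging families of nearly disjoint bumps goes back to Kolmogorov's superposition theorem and Ostrand's extension [10]. Selection by a random order and a random threshold is due to Călinescu, Karloff and Rabani [11]. Summing its failure probabilities over all scales into one harmonic series is due to Fakcharoenphol, Rao and Talwar [12]. Our contribution is to make these ideas act on the relaxation of a network without changing its value.

## 3. Preliminaries

Throughout, $n\ge2$, $f(x)=\max\{x_1,\dots,x_n\}$, $H_n=\sum_{j\le n}1/j$ and $t^+=\max(t,0)$.

### 3.1. Triangle relaxation

A *form* is an affine function of the inputs and neurons. A ReLU network is a finite sequence of neurons $y=\mathrm{ReLU}(z)$, where each $z$ is a form in the inputs and earlier neurons, together with an output form. Skip connections are allowed, as in [6].

**Definition 1 (Triangle relaxation).** For a box $X$, the polytope $Q(X)$ is built from the constraint $x\in X$ by adding one neuron at a time. Let $[l,u]$ be the range of $z$ on the polytope built so far. If $u\le0$, add $y=0$. Otherwise, if $l\ge0$, add $y=z$. In the remaining case the neuron is *unstable*, and we add
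$$y\ge0,\qquad y\ge z,\qquad y\le \frac{u}{u-l}(z-l).$$

This is the optimal relaxation of a ReLU given its input interval [13]. Our lower bounds therefore also apply to weaker methods such as DeepPoly.

Relations between forms are always asserted **on all of $Q(X)$**. Every neuron satisfies
$$z^+\le y\le u^+,\qquad y-z\le(-l)^+.\tag{1}$$
The value $y=z^+$ is always feasible, so new neurons do not change the ranges of earlier forms. If $X$ is a point, then $Q(X)$ is the ordinary evaluation of the network.

By induction, shrinking the input set shrinks every interval and hence the relaxation. An upper bound proved for a pool in isolation thus remains valid inside a larger network.

### 3.2. Over-approximation zone

Let $X$ have centre $c$, and let its *radius* $r$ be half its longest side. The volume between two bounding planes is $\mathrm{vol}(X)$ times their vertical distance at $c$ [1, proof of Theorem 2]. The least such distance certified by $Q(X)$ is the following quantity.

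**Definition 2 (Gap and price).** For a network $N$ computing $f$, let $\mathrm{gap}(N,X)$ be the length of the output range over $Q(X)\cap\{x=c\}$. The *price* of $N$ is
$$\Gamma(N)=\sup_{X:\,r>0}\ \mathrm{gap}(N,X)/r.$$

A *tie cube* is a box $[l,u]^n$ with $l<u$. Ti-Lin's gap is at most $r$ on every box. It equals $r$ on tie cubes, whose centre is the midpoint of two vertices with maximum $u$. So Ti-Lin has price 1.

## 4. Anchor-Max: A ReLU replacement for MaxPool

We first give the limits of trees and of arbitrary networks, and then the construction. The proofs are in the Appendix.

### 4.1. Trees of pairwise maxima

Consider a binary tree with one leaf for each input. Give each leaf weight 1. Give a node whose children have weights $w_1,w_2$ the weight
$$w_1\oplus w_2=w_1+w_2-\frac{w_1w_2}{w_1+w_2}.$$

**Theorem 1.** *A tree with root weight $w$ has gap $(2w-2)r$ on every tie cube, and an output interval of length at most $2wr$ on every box. Moreover:*

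1. *every tree has $\sqrt{2n+2}-1\le w\le n$;*
2. *the chain, which adds one input at a time, has $w=\sqrt{2n+2}-1+o(1)$;*
3. *the balanced tree, for $n$ a power of two, has $w=n^{\log_2(3/2)}$.*

### 4.2. A lower bound for every ReLU network

**Theorem 2.** *For every ReLU network $N$ computing $f$, some tie cube $X$ has $\mathrm{gap}(N,X)\ge(2-2/n)r$.*

### 4.3. A network with logarithmic price

**Theorem 3.** *For every $n\ge2$ and $0<\varepsilon\le1$, there is a ReLU network $N$ with $\mathrm{poly}(n,1/\varepsilon)$ neurons that computes $f$ on $\mathbb R^n$ and has the following properties.*

1. *On every box, the relaxed output lies within $O(\varepsilon^{-2}r\log n)$ of $f(c)$. In particular, $\Gamma(N)=O(\varepsilon^{-2}\log n)$.*
2. *On every tie cube, $\mathrm{gap}(N,X)\le(1+\varepsilon)(2-2/n)r$.*

**Building blocks.** We use three blocks of two neurons each:
$$\begin{aligned}
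\mathrm{merge}(v,g)&=\mathrm{ReLU}(v-g)+\mathrm{ReLU}(g-v),\\
\mathrm{cap}(v,g)&=\mathrm{ReLU}(g-\mathrm{ReLU}(g-v)),\\
\mathrm{gate}(v,g)&=g-\mathrm{ReLU}(2g-\mathrm{ReLU}(v+g)).
\end{aligned}$$

As a toy example, suppose that the verifier knows only $v,g\in[0,1]$, while in reality at most one of them is nonzero. Their sum, their pairwise maximum and their merge then have the same value. The relaxed upper bounds are $2$, $3/2$ and $1$, respectively. Merging can therefore be repeated without inflating the upper bound.

**Parameters.** Let $\rho$ be the largest reciprocal of an integer with $\rho\le\min(1/12,\varepsilon/8)$. Set
$$E=33H_n/\rho^2,\qquad \Lambda=\lceil4n(E+2n)\rceil,\qquad K=\Lambda/\rho.$$

Fix a list of $6n^2$ orders of $[n]$ such that, whenever $j\in S\subseteq[n]$, the index $j$ comes first in $S$ in at most a fraction $2/|S|$ of them. Such a list exists. For independent uniform orders, the Chernoff bound makes each condition fail with probability at most $e^{-2n}$, and there are at most $n2^n<e^{2n}$ conditions.

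A *branch* is a pair $\beta=(\tau,\pi)$, where $\pi$ is an order from the list and
$$\tau\in\{\rho+s/K:s=1,\dots,\Lambda\}\subset(\rho,2\rho].$$
The *anchors* are $x_1,\dots,x_n$ and their mean $x_0$.

**Selectors.** For each anchor $x_i$ and branch $\beta$, put $\ell_k=x_k-x_i$ for $k\in[n]$, and define
$$b_k=\mathrm{ReLU}\Big(\ell_k-K\sum_{j=1}^n\mathrm{ReLU}\big((1-\tau)\ell_j-\ell_k\big)\Big),$$
$$g_k=\mathrm{ReLU}\Big(b_k-2\sum_{j\text{ before }k\text{ in }\pi}b_j\Big).$$
We suppress the dependence of these forms on $i$ and $\beta$. They select the first input in $\pi$ that is much closer to the maximum than the anchor is. Merging along any binary tree, let
$$O_i=(1+8\rho)\operatorname*{avg}_\beta\ \mathrm{merge}(g_1,\dots,g_n).$$

**The network.** Let $Z$ be any tree for $f$, and let $M_i^0=x_i+\mathrm{cap}(Z-x_i,O_i)$. For $t=1,\dots,n$, define
$$\begin{aligned}
Y^t_{i,\beta}&=Z+\sum_{k=1}^n\mathrm{gate}(M_k^{t-1}-Z,\ Kg_k),\\
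M^t_{i,\beta}&=x_i+\mathrm{cap}(Y^t_{i,\beta}-x_i,\ O_i),\\
M_i^t&=\operatorname*{avg}_\beta M^t_{i,\beta}.
\end{aligned}$$
The output of Anchor-Max is $M_0^n$.

On actual inputs every gate evaluates to zero, so the gates affect only the relaxation. When a branch selects the same $k$ throughout the box, its gate cancels $Z$ and passes the analysis to the better anchor $x_k$. When the selection is uncertain, the cap limits the error to about the distance $a$ from the anchor to the maximum. The fraction of uncertain branches scales like $r/a$, so the factor $a$ cancels in the average.

## 5. Comparison of the transformations

The table lists the worst-case values of $\mathrm{gap}/r$ given by the theorems.

| Implementation | Tie cubes | All boxes |
|---|---|---|
| MaxPool with Ti-Lin | $1$ | $1$ |
| Balanced tree | $2n^{\log_2(3/2)}-2$ | $2n^{\log_2(3/2)}+O(1)$ |
| Best tree | $\sqrt{8n}-4+o(1)$ | $\sqrt{8n}+O(1)$ |
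| Infimum over ReLU networks | $2-2/n$ | between $2-2/n$ and $O(\log n)$ |

For a pool of 1024 inputs on a tie cube, the balanced tree gives about 113.3 and the chain about 86.6. Anchor-Max with small enough $\varepsilon$ gives less than 2. Its size and the constant in its all-box bound are large, and we make no claim about its practical performance.

## 6. Conclusion

Replacing MaxPool by ReLUs always costs precision when $n\ge3$, but the polynomial loss of the standard transformation comes from its tree structure. Anchor-Max reduces that loss to a logarithm. On tie cubes the optimal factor is exactly $2-2/n$, as an infimum. Whether a constant factor is possible on all boxes remains open.

## 7. Appendix

### 7.1. Proof of Theorem 1

Let a node have children $a,b$ with ranges $[l_1,l_1+W_1]$ and $[l_2,l_2+W_2]$. The relaxation of $a+\mathrm{ReLU}(b-a)$ is symmetric in $a$ and $b$, so assume $l_1\ge l_2$. The subtrees involve disjoint variables. Hence the range $[l,u]$ of $b-a$ satisfies $u-l=W_1+W_2$ and $u\le W_2$.

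If the neuron is stable, the node equals one child and has width at most $W_1\oplus W_2$, where $0\oplus0=0$. Otherwise, with $\theta=u/(W_1+W_2)$, the node ranges from $\max(a,b)$ to
$$(1-\theta)a+\theta b-\theta l.\tag{2}$$
Its least value is $l_1$, and its greatest value is
$$l_1+W_1+\theta W_2\le l_1+(W_1\oplus W_2),$$
with equality if $l_1=l_2$. Since $\oplus$ is homogeneous and nondecreasing in each argument, the output interval has length at most $2wr$.

On a tie cube all lower ends equal $f(c)-r$, so the upper end of the output is exactly $f(c)-r+2wr$. By (2), the largest relaxed output at $x$ is an affine function of $x$ whose coefficients are nonnegative and sum to 1. Its value at $c$ is therefore $f(c)+(2w-2)r$. The least relaxed output at $c$ is $f(c)$, which gives the gap.

For $w=w_1\oplus w_2$ and $h=w_1w_2/(w_1+w_2)$, expansion gives
$$(w+1)^2-2=\big[(w_1+1)^2-2\big]+\big[(w_2+1)^2-2\big]+(h-1)^2.$$
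Thus the root satisfies
$$(w+1)^2=2n+2+\sum_{\text{internal nodes}}(h-1)^2.$$
Together with $w_1\oplus w_2\le w_1+w_2$, this proves item 1.

In the chain, adding a leaf to a subtree with $k$ leaves and weight $w'$ contributes $1/(w'+1)^2\le1/(2k+2)$. The sum is $O(\log n)$, which proves item 2. Item 3 follows from $w\oplus w=3w/2$. ∎

### 7.2. Proof of Theorem 2

Let $V(x)$ be the vector of true input and neuron values at $x$. The map $s\mapsto V(s\mathbf1)$ has finitely many affine pieces. Choose $s_0$ in the interior of a piece, avoiding the isolated zeros of all pre-activations. Put $c=s_0\mathbf1$, and let $\sigma$ be the derivative of this map at $s_0$.

Let $X$ be the cube of radius $r$ about $c$. By (1), a neuron's interval is no longer than that of its pre-activation, so all intervals have length $O(r)$. For small $r$, every neuron with $z(c)\ne0$ is therefore stable. Its equation, $y=z$ or $y=0$, holds along the diagonal near $c$ and is preserved by translation along $\sigma$.

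For every other neuron, $z$ and $y$ vanish along the diagonal near $c$. Translation along $\sigma$ changes neither of them. Hence translation along $\sigma$ preserves all the neuron constraints of $Q(X)$.

By convexity,
$$q=\frac1n\sum_{j=1}^nV(c-r\mathbf1+2re_j)\in Q(X).$$
This point has input $c-(r-2r/n)\mathbf1$ and output $s_0+r$. Along $\sigma$, every input and the output increase at rate 1. So $q+(r-2r/n)\sigma$ has input $c$, belongs to $Q(X)$, and has output $s_0+(2-2/n)r$. The point $V(c)\in Q(X)$ has output $s_0$. ∎

### 7.3. Proof of Theorem 3

**Lemma 1 (Building blocks).** *Let $g\ge0$ on $Q(X)$, and take all suprema over $Q(X)$.*

*(a) If $v\ge0$, then $0\le\mathrm{merge}(v,g)\le\max(\sup v,\sup g)$. If one argument is identically zero, the merge equals the other.*

*(b) Always $0\le\mathrm{cap}(v,g)\le\sup g$. If $0\le v\le g$, the cap equals $v$.*

*(c) Always $|\mathrm{gate}(v,g)|\le3\sup|v|$. The gate equals $0$ if $g=0$, and equals $v$ if $|v|\le g$.*

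*Proof.* (a) If $v-g$ has constant sign, the merge equals $|v-g|$. Otherwise, the two upper constraints add up to the chord of the absolute value over the range $[l,u]$ of $v-g$. This chord is at most $\max(u,-l)\le\max(\sup v,\sup g)$.

(b) The bound follows from (1). If $0\le v\le g$, both neurons equal their pre-activations.

(c) Let $W=\sup|v|$. By (1), the inner neuron is $v+g+e_1$ with $0\le e_1\le W$. The outer pre-activation is $g-v-e_1\ge-2W$, so the outer neuron exceeds it by some $e_2\in[0,2W]$. The gate is $v+e_1-e_2$, which gives the bound. If $|v|\le g$, then $e_1=e_2=0$. If $g=0$, the outer pre-activation is nonpositive, so the gate is zero. ∎

Every box lies in the cube with the same centre and radius, so it suffices to treat cubes. Fix a cube $X$ with centre $c$ and radius $r\ge0$, and an anchor $x_i$. Write $c_0$ for the mean of $c$, and put
$$a=f(c)-c_i,\qquad d_j=f(c)-c_j.$$
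Then $|\ell_j-(a-d_j)|\le2r$.

By (1), both $b_k$ and $g_k$ lie between $0$ and $\max_X(f-x_i)\le a+2r$. Lemma 1(a) gives $0\le O_i\le(1+8\rho)\max_X(f-x_i)$. By Lemma 1(b), each form $M=M_i^t$ or $M=M^t_{i,\beta}$ satisfies
$$0\le M-x_i\le(1+8\rho)\max_X(f-x_i)\le(1+8\rho)(a+2r).\tag{3}$$
Since $8\rho\le2/3$ and $|x_i-c_i|\le r$, it follows that
$$|M-f(c)|\le a+5r.\tag{4}$$

Now suppose that $a>8r/\rho$. For a threshold $\tau$, call an index $j$

- *high* if $d_j\le\tau a-4r$,
- *low* if $d_j\ge\tau a+4r+2a/K$,
- *ambiguous* otherwise.

An index $j^*$ with $d_{j^*}=0$ is high. The *leader* of a branch is the first index in its order that is not low. The branch is *good* if its leader is high, and *bad* otherwise. Let $p$ be the fraction of bad branches. Rank the indices by increasing $d_j$, breaking ties in a fixed way, and put
$$h=\sum_{j:\ \rho a/2<d_j<3\rho a}\frac1{\mathrm{rank}(j)}.$$

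**Lemma 2 (Selection).** *Suppose that $a>8r/\rho$.*

*(a) A low index has $g_j=0$. Every other index has $d_j<3\rho a$.*

*(b) In a good branch with leader $k$, we have $g_k=\ell_k\ge(1-2\rho)a+2r$, and $g_j=0$ for $j\ne k$.*

*(c) $\displaystyle p\le\frac{2h}{\rho}\Big(\frac{8r}{a}+\frac3K\Big)$.*

*(d) Either $a<32hr/\rho^2$ or $O_i\ge(1+3\rho)a$.*

*Proof.* (a) If $j$ is low, then
$$(1-\tau)\ell_{j^*}-\ell_j\ge d_j-\tau a-4r\ge2a/K.$$
The pre-activation of $b_j$ is therefore at most $(a+2r)-2a\le0$. So $b_j=0$, and hence $g_j=0$. The second claim follows from $\tau\le2\rho$, $4r<\rho a/2$ and $2/K\le\rho/2$.

(b) Since $k$ is high, $\ell_k\ge a-d_k-2r\ge(1-\tau)a+2r$. Also $(1-\tau)\ell_j\le(1-\tau)(a+2r)\le\ell_k$ for all $j$. All inner neurons of $b_k$ vanish, so $b_k=\ell_k$. The indices before $k$ are low, so $g_k=\ell_k$. For $j$ after $k$, the pre-activation of $g_j$ is at most $a+2r-2\ell_k\le0$.

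(c) A fixed $j$ is ambiguous only when $\tau$ lies in an interval of length $8r/a+2/K$. This covers at most $8Kr/a+3$ of the $\rho K$ thresholds. It also forces $\rho a/2<d_j<3\rho a$.

If $j$ is ambiguous, no index of smaller rank is low. To be the leader, $j$ must then come first among the indices of rank at most $\mathrm{rank}(j)$. This happens in at most a fraction $2/\mathrm{rank}(j)$ of the orders. Summing over $j$ gives the bound.

(d) Since $K\ge12H_n/\rho^2$, part (c) gives $p\le16hr/(\rho a)+\rho/2$. If $p>\rho$, the first alternative follows. If $p\le\rho$, part (b) and Lemma 1(a) give
$$O_i\ge(1+8\rho)(1-\rho)(1-2\rho)a\ge(1+5\rho-24\rho^2)a\ge(1+3\rho)a.$$
This proves the lemma. ∎

**The network computes the maximum.** Take $r=0$. If $a>0$, Lemma 2(d) gives $O_i\ge a$, and this also holds if $a=0$. Thus $0\le f-x_i\le O_i$ at every input, and $M_i^0=f$. If all $M_k^{t-1}$ equal $f$, every gate at level $t$ returns zero and every cap returns its first argument. So $M_i^t=f$ by induction.

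**The error bound.** Take $r>0$, and define
$$S(a)=\sum_{j:\ d_j<3\rho a}\frac1{\mathrm{rank}(j)}\le H_n.$$

**Lemma 3.** *If at most $t$ indices $j\in[n]$ have $c_j>c_i$, then*
$$|M_i^t-f(c)|\le\Big(\frac9\rho+\frac{32S(a)}{\rho^2}\Big)r\le Er.$$

*Proof.* We use induction on $t$, for all anchors at once. If $a\le8r/\rho$, the claim follows from (4). This covers $t=0$, where $a=0$. If $a>8r/\rho$ and $a<32hr/\rho^2$, it again follows from (4), because $h\le S(a)$. By Lemma 2(d), we may therefore assume
$$t\ge1,\qquad a>8r/\rho,\qquad O_i\ge(1+3\rho)a.$$

In any branch, the gates of low indices vanish. Every other index $k$ has $d_k<3\rho a<a$, so at most $t-1$ coordinates of $c$ exceed $c_k$. The induction hypothesis applies to $M_k^{t-1}$, with $d_k$ in place of $a$. Theorem 1 gives $|Z-f(c)|\le2nr$. Hence, for such $k$,
$$|M_k^{t-1}-Z|\le(E+2n)r.\tag{5}$$

*Good branches.* Let $k$ be the leader, so $d_k\le2\rho a$. By Lemma 2(b), $Kg_k\ge2Kr$ and all other $g_j$ vanish. Then (5) and Lemma 1(c) give $Y^t_{i,\beta}=M_k^{t-1}$. Applying (3) to the anchor $x_k$,
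$$\begin{aligned}
0\le Y^t_{i,\beta}-x_i&=\ell_k+(M_k^{t-1}-x_k)\\
&\le a-d_k+2r+(1+8\rho)(d_k+2r)\\
&\le a+16\rho^2a+6r\\
&\le(1+3\rho)a\le O_i.
\end{aligned}$$
The cap returns its first argument, so $M^t_{i,\beta}=M_k^{t-1}$. Since $3\rho d_k\le6\rho^2a\le\rho a/2$, we have $S(d_k)\le S(a)-h$. Therefore
$$|M^t_{i,\beta}-f(c)|\le\Big(\frac9\rho+\frac{32(S(a)-h)}{\rho^2}\Big)r.\tag{6}$$

*Bad branches.* We claim that
$$|M^t_{i,\beta}-f(c)|\le\min(2a,Kr).\tag{7}$$
The bound $2a$ follows from (4). For the other bound, (5) and Lemma 1(c) give
$$|Y^t_{i,\beta}-f(c)|\le2nr+3n(E+2n)r\le\Lambda r.$$
So $Y^t_{i,\beta}-x_i$ lies within $(\Lambda+1)r$ of $a$. If $(\Lambda+1)r\le3\rho a$, this form lies between $0$ and $O_i$. Then $M^t_{i,\beta}=Y^t_{i,\beta}$, and the error is at most $\Lambda r\le Kr$. Otherwise, $2a<2(\Lambda+1)r/(3\rho)\le Kr$. This proves (7).

*Averaging.* By Lemma 2(c) and (7), the bad branches contribute an error of at most
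$$p\min(2a,Kr)\le\frac{2h}{\rho}(16r+3r)\le\frac{32hr}{\rho^2}.$$
Adding the bound (6) for the good branches completes the induction. ∎

Lemma 3 with $i=0$ and $t=n$ gives $|M_0^n-f(c)|\le Er$. Since $E=O(\varepsilon^{-2}\log n)$, this proves item 1 of Theorem 3.

On a tie cube, $\max_X(f-x_0)=(2-2/n)r$. The condition $x=c$ fixes $x_0$, so (3) bounds the gap by $(1+8\rho)(2-2/n)r$. Since $8\rho\le\varepsilon$, this proves item 2.

Finally, there are $n+1$ anchors, $n+1$ levels and $6n^2\Lambda$ branches. Each combination uses $O(n^2)$ neurons, and $\Lambda$ is polynomial in $n$ and $1/\varepsilon$. The network therefore has polynomial size. ∎
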